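# Poissonization and the inverse problem for envelope classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Poisson sampling gives a single-letter formula for the worst-case redundancy of envelope classes, and shows that the envelope $c\,i^{-\alpha}$ has redundancy of order $n^{1/\alpha}$. We study how far this implication can be reversed. For $\alpha$ outside a countable set, a monotone envelope whose redundancy is asymptotic to that of the power law is itself asymptotic to the power law. The exceptional set is dense in $(1,2)$. For each $\alpha$ in it, we construct an envelope that is asymptotic to no power law, yet has the same redundancy up to $o(1)$ bits. For every $\alpha\in(1,2)$, agreement up to $o(1)$ bits forces no polynomial rate of agreement between the envelopes. The cause is that the Mellin transform of the single-letter function is governed by the Riemann zeta function. Assuming the Riemann hypothesis, we express the optimal rate for each $\alpha>2$ through finitely many zeros of this transform, and show that its exponent is exactly $1/3$ for all large $\alpha$.**

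## I. Introduction

A universal code must describe data from every source in a known class almost as briefly as a code tailored to that source. Let $\mathcal P$ be a class of distributions over $\mathbb N=\{1,2,\ldots\}$, and let $\mathcal P^n$ consist of their $n$-fold products. The price of universality is the worst-case redundancy

$$\hat R(\mathcal P^n)\stackrel{\rm def}{=}\inf_{Q}\sup_{P\in\mathcal P}\sup_{x_1^n}\log\frac{P^n(x_1^n)}{Q(x_1^n)} .$$

By Shtarkov's theorem [1], it is the logarithm of the sum $S(\mathcal P^n)=\sum_{x_1^n}\sup_P P^n(x_1^n)$. All logarithms are natural.

The class of all distributions over $\mathbb N$ has infinite redundancy. Boucheron, Garivier and Gassiat [2] therefore considered the *envelope classes*

$$\mathcal P_f\stackrel{\rm def}{=}\Big\{(p_1,p_2,\ldots):0\le p_i\le f_i,\ \sum_i p_i=1\Big\}.$$

In this paper an *envelope* is a positive sequence with $1<\sum_i f_i<\infty$. Relabeling symbols does not affect redundancy, so we take envelopes to be non-increasing.

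Acharya, Jafarpour, Orlitsky and Suresh [3], [4] used Poisson sampling to write the redundancy of $\mathcal P_f$, approximately, as a sum with one term per symbol. They deduced that the power-law envelope $c\,i^{-\alpha}$ has redundancy $\Theta(n^{1/\alpha})$.

We ask whether this can be improved to a characterization. If an envelope class has the redundancy of a power-law class, must its envelope be that power law? For most $\alpha$ the answer is yes, and the leading term of the redundancy suffices. For a dense set of $\alpha\in(1,2)$ the answer is no, even when the two polynomially growing redundancies differ by $o(1)$. For those exponents, no sharpening of the bounds in [3], down to and including the constant term, can identify the envelope.

Section II sets up the Poisson model, Section III states the results, and Section IV proves them.

## II. Poisson Model

Write $\mathrm{poi}(\lambda,k)=e^{-\lambda}\lambda^k/k!$. If the sample size is Poisson with mean $t$, the symbol multiplicities are independent Poisson variables with means $tp_i\le tf_i$. The building block in [3] is therefore the class of Poisson distributions with mean at most $\lambda$. Its Shtarkov sum and redundancy are

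$$S(\lambda)=\sum_{k\ge0}\mathrm{poi}(\min\{k,\lambda\},k),\qquad r(\lambda)=\log S(\lambda).$$

The single-letter formula of [3] is

$$F_f(t)\stackrel{\rm def}{=}\sum_i r(tf_i).$$

### A. Properties of the single-letter function

Let $D=\lambda\,d/d\lambda$ and $h=Dr$, and let $\{\lambda\}$ be the fractional part of $\lambda$.

**Lemma 1:**

1) The function $r$ is increasing and concave, $0\le r(\lambda)\le\lambda$, and $r(\lambda)=\frac12\log\frac{2\lambda}\pi+o(1)$ as $\lambda\to\infty$.

2) The function $h$ is continuous, $0<h(\lambda)\le\lambda$ for $\lambda>0$, and away from the integers
$$Dh=h\,(1-\{\lambda\}-h).\tag{1}$$

3) There are a constant $a$ and a polynomial $b$ such that, for $\lambda\ge1$,
$$h(\lambda)=\tfrac12+a\lambda^{-1/2}+b(\{\lambda\})\lambda^{-1}+O(\lambda^{-3/2}).\tag{2}$$
In particular, $h$ and $Dh$ are bounded.

The fractional part in (1) is how the zeta function will enter.

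Let $\nu_f(x)=|\{i:f_i\ge1/x\}|$ be the counting function of the envelope. Since $r(tf_i)=\int_{1/f_i}^\infty h(t/x)\,dx/x$,

$$F_f(t)=\int_0^\infty h(t/x)\,\nu_f(x)\,\frac{dx}x.\tag{3}$$

For $0<\Re z<1$ define the Mellin transform

$$K(z)\stackrel{\rm def}{=}\int_0^\infty h(\lambda)\lambda^{-z-1}d\lambda,\qquad\text{so that}\qquad\int_0^\infty h(t/x)\,x^z\,\frac{dx}x=K(z)\,t^z.\tag{4}$$

It is analytic in this strip and positive on $(0,1)$.

### B. Returning to fixed length

To construct examples accurate to $o(1)$, we need a finer comparison of Poisson and fixed-length sampling than that of [3].

**Lemma 2:** Let $f$ and $g$ be envelopes.

1) $\hat R(\mathcal P_f^n)=F_f(n)+O\big(F_f(n)^2/n+\log n\big)$, and $\hat R(\mathcal P_f^n)\sim F_f(n)$.

2) If $F_g(t)-F_f(t)$ has a finite limit as $t\to\infty$, then changing finitely many terms of $g$ gives an envelope $\tilde g$ with $\hat R(\mathcal P_{\tilde g}^n)-\hat R(\mathcal P_f^n)\to0$.

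## III. Related work and new results

Earlier work computes the redundancy from the envelope. For power laws, [2] found it up to a power of $\log n$, and [3], [4] found it up to a constant factor. Bontemps [5] obtained the leading term for exponential envelopes. Yang and Barron [6] gave codes for envelope classes based on Poissonization and tilting. Ben-Hamou, Boucheron and Gassiat [7] extended the method of [3] to the expected redundancy of regularly varying envelopes. We know of no earlier result that recovers an envelope from its redundancy.

Two inverse problems from other areas are close to ours. The expected number of distinct symbols in a sample is asymptotic to a multiple of $n^{1/\alpha}$ exactly when the sorted probabilities are asymptotic to a multiple of $i^{-\alpha}$, with no exceptional $\alpha>1$ [8]. For fractal strings, Lapidus and Maier [9] showed that an inverse spectral problem fails exactly in the dimensions that are real parts of zeta zeros. We borrow their device of perturbing a counting function by $x^\rho$, where $\rho$ is a zero of the relevant transform. Our transform has no known closed form, so its zeros must first be located.

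From here on, except in the proof of Lemma 2, we fix

$$f_i=c\,i^{-\alpha},\qquad \alpha>1,\qquad c\,\zeta(\alpha)>1,\qquad\sigma=1/\alpha .$$

By (3), (4), dominated convergence and Lemma 2,

$$g_i\sim f_i\quad\Longrightarrow\quad\hat R(\mathcal P_g^n)\sim K(\sigma)(cn)^\sigma.\tag{5}$$

**Definition 3:** A *twin* of $f$ is an envelope $g$ with $\hat R(\mathcal P_g^n)-\hat R(\mathcal P_f^n)\to0$. The *recovery exponent* $\eta^*$ is the supremum of all $\eta>0$ such that every twin satisfies $g_i/f_i=1+O(i^{-\eta})$. It is $0$ if there is no such $\eta$.

**Definition 4:** Let $\mathcal Z$ be the set of zeros of $K$ in $0<\Re z<1$. The *exceptional set* is the countable set

$$\mathcal E=\{1/\Re\rho:\rho\in\mathcal Z\}.$$

Let $\beta(\alpha)=\sup\{\Re\rho:\rho\in\mathcal Z,\ \Re\rho\le1/\alpha\}$, with $\sup\emptyset=0$.

Our first result says exactly when (5) has a converse.

**Theorem 5:**

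1) If $\alpha\notin\mathcal E$, then every envelope $g$ with $\hat R(\mathcal P_g^n)\sim\hat R(\mathcal P_f^n)$ satisfies $g_i\sim f_i$.

2) If $\alpha\in\mathcal E$, then $f$ has a twin $g$ with
$$0<\liminf_i\frac{g_i}{f_i}<1<\limsup_i\frac{g_i}{f_i}<\infty .$$

The next result shows that the second case occurs. Let $\Theta\in[\frac12,1]$ be the infimum of all $\theta$ such that $\zeta$ has only finitely many zeros with real part at least $\theta$. The Riemann hypothesis implies $\Theta=\frac12$.

**Theorem 6:**

1) Every strip $s_1<\Re z<s_2$ with $\frac12<s_1<s_2<1$ contains infinitely many points of $\mathcal Z$. Hence $\mathcal E$ is dense in $(1,2)$, and $\beta(\alpha)=1/\alpha$ for all $\alpha\in(1,2)$.

2) The strip $0<\Re z\le s$ contains finitely many points of $\mathcal Z$ if $s<1-\Theta$, and infinitely many if $s>1-\Theta$. In the first case, uniformly in the strip,
$$|K(z)|=|\Im z|^{-3/2-\Re z+o(1)}\qquad\text{as }|\Im z|\to\infty.\tag{6}$$

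Even when the converse holds, twins can approach the power law slowly. The following lower bounds are unconditional.

**Theorem 7:**

1) For every $\alpha>1$ there are a twin $g$ and a constant $C>0$ such that $|g_i/f_i-1|\ge C\,i^{-1/3}/\log i$ for infinitely many $i$.

2) If $\beta(\alpha)>0$, there is a twin $g$ for which $g_i/f_i-1$ is not $O(i^{-\eta})$ for any $\eta>1-\alpha\beta(\alpha)$. For every $\alpha\in(1,2)$, there is a twin for which $g_i/f_i-1$ tends to $0$ but is not $O(i^{-\eta})$ for any $\eta>0$.

Let $\alpha^*=1/(1-\Theta)\in[2,\infty]$. Above this threshold, these are the only two obstructions.

**Theorem 8:** Let $\alpha>\alpha^*$, and let $g$ be an envelope with $\hat R(\mathcal P_g^n)-\hat R(\mathcal P_f^n)=O(n^\epsilon)$ for every $\epsilon>0$. Then there are polynomials $C_\rho$ such that, for every $\epsilon>0$,

$$\nu_g(x)=(cx)^\sigma+\sum_{\rho\in\mathcal Z,\ \Re\rho\le\sigma}C_\rho(\log x)\,x^\rho+O\big(x^{2\sigma/3+\epsilon}\big).$$

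The sum has finitely many terms.

**Corollary 9:** For $\alpha\in(1,2)\cup(\alpha^*,\infty)$,

$$\eta^*=\min\Big\{\frac13,\ 1-\alpha\beta(\alpha)\Big\}.$$

In particular, $\eta^*=0$ for all $\alpha\in(1,2)$. If $\Theta<1$, then $\eta^*=\frac13$ for all sufficiently large $\alpha$. Under the Riemann hypothesis, $\eta^*>0$ for every $\alpha>2$ outside $\mathcal E$, and $\mathcal E\cap[2+\delta,\infty)$ is finite for every $\delta>0$.

**Remark** The preprint [10] states that $\zeta$ has no zeros with real part above $7/8$, which gives $\alpha^*\le8$. The preprint [11] presents a proof of the Riemann hypothesis, which gives $\alpha^*=2$. We have not verified either, and no proof below uses them. We do not determine $\eta^*$ at $\alpha=2$, decide whether $\mathcal E$ meets $[2,\infty)$, or compute a numerical member of $\mathcal E$.

## IV. Proofs

### A. Proof of Lemma 1

Let $q(\lambda)=\mathrm{poi}(\lambda,\lfloor\lambda\rfloor)$. It is continuous because $\mathrm{poi}(k,k-1)=\mathrm{poi}(k,k)$. Since $\partial_\lambda\mathrm{poi}(\lambda,k)=\mathrm{poi}(\lambda,k-1)-\mathrm{poi}(\lambda,k)$, the derivative of $S$ telescopes to $S'=q$. Hence $h=\lambda q/S$.

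Away from the integers, $Dq=-\{\lambda\}q$, which gives (1). It also shows that $q$ decreases from $1$. So $S$ is increasing and concave, with $1\le S(\lambda)\le1+\lambda$.

With $B_2(u)=u^2-u+\frac16$, Stirling's formula gives

$$q(\lambda)=\frac1{\sqrt{2\pi\lambda}}\Big(1-\frac{B_2(\{\lambda\})}{2\lambda}+O(\lambda^{-2})\Big).$$

As $B_2$ has mean zero on $[0,1]$, integration gives $S(\lambda)=\sqrt{2\lambda/\pi}+s_0+O(\lambda^{-3/2})$ for a constant $s_0$. The expansions of $r$ and $h$ follow. ∎

### B. Proof of Lemma 2

This proof does not use monotonicity of the envelope. We sample at a Poisson rate slightly below $n$, in the spirit of the tilting in [6].

*Choice of rate.* By Lemma 1, $F=F_f$ is concave and continuously differentiable, with $F(0)=0$. Dominated convergence gives $F(t)=o(t)$. Also $F(t)/\log t\to\infty$, since every $f_i$ is positive. Let

$$\Phi_f(n)=\min_{t>0}\Big[F(t)+t-n-n\log\frac tn\Big],$$

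and let $t$ be the minimizer. With $\lambda_i=tf_i$, the first-order condition is

$$t+\sum_ih(\lambda_i)=n.\tag{7}$$

The sum equals $tF'(t)\le F(t)$. Hence $n-F(n)\le t\le n$, so $t\sim n$, and

$$F(n)\ge\Phi_f(n)\ge F(t)\ge\frac tnF(n)\ge F(n)-\frac{F(n)^2}n.\tag{8}$$

Let $Q$ be the law of independent variables $\mu_i$ with

$$Q(\mu_i=k)=\frac{\mathrm{poi}(\min\{k,\lambda_i\},k)}{S(\lambda_i)}.$$

Put $Y_i=(\mu_i-\lambda_i)_+$. Telescoping gives $\mathbb EY_i=h(\lambda_i)$, and the Poisson variance gives $\mathbb EY_i^2\le\lambda_i/S(\lambda_i)$. Thus $\mathbb E\mu_i\le2\lambda_i$, and $N=\sum_i\mu_i$ is almost surely finite. By dominated convergence,

$$\sum_i\mathrm{Var}\,Y_i=o(n).\tag{9}$$

*A local limit.* Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$. Fix $i$. By Stirling's formula, $nQ(\mu_i=k)=O\big(\sqrt{n/(k+1)}\big)$. If $k/n\to x\notin\{0,f_i\}$, then $nQ(\mu_i=k)$ tends to the density of $f_iU_i^2$ at $x$, namely $\mathbf 1\{0<x<f_i\}/(2\sqrt{f_ix})$.

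With $l=\lfloor(k+1)y\rfloor$,

$$nQ(\mu_1+\mu_2=k)=\int_0^1\frac{k+1}n\cdot nQ(\mu_1=l)\cdot nQ(\mu_2=k-l)\,dy .$$

The integrand is $O\big(1/\sqrt{y(1-y)}\big)$. So the left side is uniformly bounded, and as $k/n\to x\ne0$ it tends to the density $\psi(x)$ of $f_1U_1^2+f_2U_2^2$. This density is bounded, continuous except at $0$, and positive on $(0,f_1+f_2)$.

Since $\mathbb E\mu_i/n\le2f_i$, the variable $\sum_{i\ge3}\mu_i/n$ converges in law to $W=\sum_{i\ge3}f_iU_i^2$. The limit has no atoms and has support $[0,\sum_{i\ge3}f_i]$. Conditioning on $(\mu_i)_{i\ge3}$ gives

$$nQ(N=n)\to\varphi(f)\stackrel{\rm def}{=}\mathbb E\,\psi(1-W)>0,\tag{10}$$

where positivity follows from $\sum_if_i>1$.

The uniform bound also holds for $\mu_3+\mu_4$. Hence if an event $\mathcal B$ does not involve $(\mu_1,\mu_2)$, or does not involve $(\mu_3,\mu_4)$, then

$$Q(\mathcal B,\ N=n)=O\big(Q(\mathcal B)/n\big).\tag{11}$$

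*The Shtarkov sum.* Sequences with the same multiplicities are equally likely, so we may sum over multiplicity vectors $\mu$ with $N=n$. Under $p\in\mathcal P_f$, such a vector has probability

$$\frac{\prod_i\mathrm{poi}(tp_i,\mu_i)}{\mathrm{poi}(t,n)}\le\frac{e^{F(t)}Q(\mu)}{\mathrm{poi}(t,n)}.\tag{12}$$

We show that this is nearly attained for most $\mu$. Let $Y=\sum_i(Y_i-\mathbb EY_i)$. By (7), $\sum_i\min\{\mu_i,\lambda_i\}=t-Y$. Call $\mu$ *good* if $\epsilon n\le\mu_1\le(f_1-\epsilon)n$ and $|Y|\le\epsilon\sqrt n$. For good $\mu$ and large $n$, the choice

$$tp_1=\mu_1+Y,\qquad tp_i=\min\{\mu_i,\lambda_i\}\quad(i\ge2)$$

defines a member of $\mathcal P_f$. It attains (12) up to the factor

$$e^{-Y}(1+Y/\mu_1)^{\mu_1}\ge e^{-Y^2/\mu_1}\ge e^{-\epsilon}.$$

Split $Y$ into its first two terms and the rest. By (9), Chebyshev's inequality and (11), the vectors with $N=n$ that are not good have $Q$-mass $(O(\sqrt\epsilon)+o(1))/n$. Summing over $\mu$, letting $\epsilon\to0$, and using (10) and Stirling's formula gives

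$$\hat R(\mathcal P_f^n)=\Phi_f(n)+\tfrac12\log\frac{2\pi}n+\log\varphi(f)+o(1).\tag{13}$$

With (8), this proves part 1.

*Adjusting the constant.* Suppose $F_g-F_f\to d$. Choose $J\ge3$ with $\sum_{i\ne J}g_i>1$, and define $g^{(u)}$ as follows.

- For $u\le0$, multiply $g_J$ by $e^u$.
- For $u\ge0$, multiply each $g_i$ with $i\ge3$ by $\exp\min\{1,(u+3-i)_+\}$.

Finitely many terms change, and the logarithms of the factors sum to $u$. By Lemma 1, $F_{g^{(u)}}-F_f\to d+u/2$. The minimizers defining $\Phi$ tend to infinity, so $\Phi_{g^{(u)}}-\Phi_f$ has the same limit. By (13), the difference of redundancies tends to

$$d+u/2+\log\varphi(g^{(u)})-\log\varphi(f).$$

By bounded convergence in the definition of $\varphi$, the value $\varphi(g^{(u)})$ is continuous in $u$ and has finite positive limits as $u\to\pm\infty$. So the displayed expression vanishes for some $u$. Sorting $g^{(u)}$ moves only finitely many terms and gives $\tilde g$. ∎

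### C. Zeros of the transform: Proof of Theorem 6

We use three classical facts [12, Chs. 2–5]. The estimates hold for large imaginary part, uniformly in vertical strips.

- $\zeta(z)=\chi(z)\zeta(1-z)$, where $\chi$ is analytic and nonzero off the real axis and $|\chi(z)|\asymp|\Im z|^{1/2-\Re z}$.
- $\zeta(w)=O\big(|\Im w|^{\max\{0,(1-\Re w)/2\}+\epsilon}\big)$ for $\Re w\ge0$.
- $1/\zeta(w)=O(\log^7|\Im w|)$ for $\Re w\ge1$.

Let $G(z)=2z^2K(z)$ and $A(z)=\sum_{k\ge1}(2h(k)-1)k^{-z}$. By (2), the series converges absolutely for $\Re z>\frac12$. It is not identically zero, because $h(1)=1/(2e-1)\ne\frac12$.

**Lemma 10:** The function $G$ extends meromorphically to $-\frac12<\Re z<1$. As $|\Im z|\to\infty$:

1) $G(z)=\zeta(z)+A(z)+o(1)$, uniformly in closed substrips of $\frac12<\Re z<1$.

2) For each $s\in(0,\frac12)$ there is $\kappa>0$ such that $G(z)/\chi(z)=\zeta(1-z)+O(|\Im z|^{-\kappa})$, uniformly for $-\frac14\le\Re z\le s$.

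*Proof:* By (1), $Dh$ jumps by $h(k)$ at each positive integer $k$. Between integers,

$$h_2\stackrel{\rm def}{=}D^2h=-\lambda h+(1-\{\lambda\}-2h)\,Dh .$$

Thus $h_2=O(\lambda)$ on $(0,1)$. For $\lambda>1$, (1) and (2) give

$$h_2(\lambda)=-\lambda/2-a\lambda^{1/2}+a_0+b_0(\{\lambda\})+e_0(\lambda),$$

where $a_0$ is a constant, $b_0$ is a polynomial with mean zero on $[0,1]$, and $e_0(\lambda)=O(\lambda^{-1/2})$.

Split the integral defining $K$ at $1$ and integrate each part by parts twice:

$$z^2\int_0^1h\lambda^{-z-1}d\lambda=-zh(1)-Dh(1^-)+\int_0^1h_2\lambda^{-z-1}d\lambda\qquad(\Re z<1),$$

$$z^2\int_1^\infty h\lambda^{-z-1}d\lambda=zh(1)+Dh(1^+)+\sum_{k\ge2}\frac{h(k)}{k^z}+\int_1^\infty h_2\lambda^{-z-1}d\lambda\qquad(\Re z>1).$$

By (2), the series $\sum_{k\ge1}h(k)k^{-z}$ continues meromorphically as

$$H(z)=\tfrac12\zeta(z)+a\,\zeta(z+\tfrac12)+b(0)\zeta(z+1)+H_0(z),$$

where $H_0$ is a Dirichlet series that converges absolutely for $\Re z>-\frac12$. The integral $I(z)=\int_1^\infty b_0(\{\lambda\})\lambda^{-z-1}d\lambda$ converges and is analytic for $\Re z>-1$. Continuing the second identity analytically and adding the first gives

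$$\begin{aligned}\tfrac12G(z)={}&H(z)-\frac1{2(z-1)}-\frac a{z-\frac12}+\frac{a_0}z+I(z)\\&+\int_0^1h_2\lambda^{-z-1}d\lambda+\int_1^\infty e_0\lambda^{-z-1}d\lambda .\end{aligned}$$

This is the meromorphic extension.

For $\frac12<\Re z<1$ we have $2H=\zeta+A$. The three integrals converge absolutely there. By the Riemann–Lebesgue lemma they tend to $0$, uniformly in closed substrips. This proves part 1.

For part 2, let $\tau=|\Im z|$ and $y=\frac12-\Re z\ge\frac12-s$. Both $\zeta(z+\frac12)$ and $\zeta(z+1)$ are $O(\tau^{y/2+\epsilon})$. In $I(z)$, bound the range $\lambda\le\tau$ trivially and integrate the rest by parts. This gives

$$I(z)=O\big(\tau^{\max\{0,-\Re z\}}\log\tau\big)=O(\tau^{y/2+\epsilon}).$$

The other terms, apart from $\frac12\zeta(z)$, are bounded. So $G(z)=\zeta(z)+O(\tau^{y/2+\epsilon})$, and we divide by $\chi(z)$, whose modulus is of order $\tau^y$. ∎

*Proof of Theorem 6, part 1.* We use the following extension of Voronin's universality theorem, due to Nakamura and Pańkowski [13, Theorem D].

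> Let $A$ be a nonzero Dirichlet series that converges absolutely for $\Re z>\frac12$. Let $\Delta$ be a closed disc in $\frac12<\Re z<1$, and let $u$ be analytic on $\Delta$ with $u(z)\ne A(z)$ throughout $\Delta$. For every $\epsilon>0$, the set of $\tau>0$ with
> $$\max_{z\in\Delta}|\zeta(z+\mathrm i\tau)+A(z+\mathrm i\tau)-u(z)|<\epsilon$$
> has positive lower density.

Pick $z_0$ with $s_1<\Re z_0<s_2$ and $A(z_0)\ne0$, and let $u(z)=z-z_0$. Let $\Delta$ be a disc about $z_0$ inside this strip, with radius $\delta$ so small that $u\ne A$ on $\Delta$. By the cited theorem and Lemma 10, there are arbitrarily large $\tau$ with

$$\max_{z\in\Delta}|G(z+\mathrm i\tau)-(z-z_0)|<\delta.$$

By Rouché's theorem, $G$, and hence $K$, has a zero in each such $\Delta+\mathrm i\tau$.

*Proof of part 2.* We begin with a variant of Littlewood's argument [12, §14.2]. Let $\frac12<\theta<\theta'<1$. Suppose that for large $|\Im w|$ a function $L$ is analytic, zero-free and polynomially bounded on $\theta<\Re w<\frac54$, and that $|L|\asymp1$ on $\frac98<\Re w<\frac54$. Then

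$$|L(w)|=|\Im w|^{o(1)}\quad\text{uniformly for }\theta'\le\Re w\le1.\tag{14}$$

To see this, let $|\tau_j|\to\infty$. The functions $\log|L(w+\mathrm i\tau_j)|/\log|\tau_j|$ are harmonic and uniformly bounded above on the rectangle $\theta<\Re w<\frac54$, $|\Im w|<1$. They tend to $0$ where $\Re w>\frac98$. By Harnack's inequality they form a normal family. Every limit vanishes on an open set, and so vanishes identically. This proves (14).

Let $\tilde G(w)=G(1-w)/\chi(1-w)$. For each $\theta\in(\frac12,1)$, Lemma 10 gives

$$\tilde G(w)=\zeta(w)+O(|\Im w|^{-\kappa}),\qquad\theta\le\Re w\le\tfrac54.\tag{15}$$

If $s<1-\Theta$, apply (14) to $\zeta$ with $\Theta<\theta<\theta'=1-s$. By (15), the same estimate holds for $\tilde G$, and this is (6). So the zeros of $K$ in $0<\Re z\le s$ have bounded height. They are finite in number because $K$ is meromorphic across $\Re z=0$.

Now let $s>1-\Theta$. If $s>\frac12$, part 1 applies. Otherwise we may decrease $s$ so that $1-\Theta<s<\frac12$. Suppose the strip contains only finitely many zeros. Then at large height $\tilde G$ is zero-free on $1-s\le\Re w<1$. It is also zero-free on $1\le\Re w\le\frac54$, by (15) and the bound on $1/\zeta$.

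Apply (14) to $\tilde G$ with $1-s=\theta<\theta'<\Theta$. By (15), $\zeta$ then has no zeros of large height with $\Re w\ge\theta'$. This contradicts the definition of $\Theta$. ∎

### D. Constructing twins

We have $\nu_g(x)\ge i$ exactly when $x\ge1/g_i$. Therefore $g_i\sim f_i$ is equivalent to $\nu_g(x)\sim(cx)^\sigma$, and for $0<\eta\le1$,

$$g_i/f_i=1+O(i^{-\eta})\iff\nu_g(x)=(cx)^\sigma+O\big(x^{\sigma(1-\eta)}\big).\tag{16}$$

**Lemma 11:** Let $(\rho_j)$ be a finite or infinite sequence in $\mathcal Z$ with $0<\inf_j\Re\rho_j$ and $\sup_j\Re\rho_j\le\sigma$. Let $\epsilon_j>0$ satisfy $\sum_j\epsilon_j(1+|\rho_j|)^2\le\sigma/2$, and put

$$V(x)=(cx)^\sigma+\sum_j\epsilon_j\,\Re\,(cx)^{\rho_j}.$$

Then $f$ has a twin $g$ with $\nu_g(x)=\lfloor V(x)\rfloor$ for all large $x$.

*Proof:* For $x\ge x_0=1/c$, the condition on the $\epsilon_j$ gives $V\asymp x^\sigma$, $0<DV\asymp x^\sigma$ and $D^2V=O(x^\sigma)$. Also $1\le V(x_0)<2$. Set $g_1=c+1$, and $g_i=1/V^{-1}(i)$ for $i\ge2$, inverting $V$ on $[x_0,\infty)$. This is an envelope with $\nu_g=\lfloor V\rfloor$ on $[x_0,\infty)$.

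Since $K(\rho_j)=0$, (4) gives $\int_0^\infty h(t/x)V(x)\,dx/x=K(\sigma)(ct)^\sigma$. Subtracting this from (3),

$$\begin{aligned}F_g(t)-K(\sigma)(ct)^\sigma={}&\int_0^{x_0}h(t/x)(\nu_g-V)\frac{dx}x-\tfrac12r(t/x_0)\\&-\int_{x_0}^\infty h(t/x)\big(\{V\}-\tfrac12\big)\frac{dx}x .\end{aligned}$$

The first integral has a finite limit as $t\to\infty$, by dominated convergence.

For the last integral, let $B(x)=\int_x^\infty(\{V(y)\}-\frac12)\,dy/y$. The function $\{v\}-\frac12$ has a bounded antiderivative, so integration by parts and the bounds on $DV$ and $D^2V$ give $B(x)=O(x^{-\sigma})$. Another integration by parts shows that the last integral equals

$$h(t/x_0)B(x_0)-\int_{x_0}^\infty(Dh)(t/x)\,B(x)\,\frac{dx}x .$$

The first term tends to $B(x_0)/2$, and we claim that the second tends to $0$. With $B$ replaced by the indicator of $[x_1,x_2]$, it would equal $h(t/x_1)-h(t/x_2)$, which tends to $0$. Step functions are dense in $L^1(dx/x)$ and $Dh$ is bounded, so the claim follows. Hence

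$$F_g(t)=K(\sigma)(ct)^\sigma-\tfrac14\log t+\text{constant}+o(1).\tag{17}$$

The same calculation with $V(x)=(cx)^\sigma$ gives (17) for $f$, possibly with another constant. So $F_g-F_f$ has a finite limit. By Lemma 2, changing finitely many terms of $g$ produces a twin, and this leaves $\nu_g(x)$ unchanged for large $x$. ∎

### E. The converse and its failure: Proof of Theorem 5

*Part 1.* By (5), Lemma 2 and the monotonicity of $F_g$, we have $F_g(t)\sim K(\sigma)(ct)^\sigma$. Put

$$k(u)=e^{-\sigma u}h(e^u),\qquad v(u)=e^{-\sigma u}\nu_g(e^u).$$

The function $v$ is bounded, since $r(1)\nu_g(t)\le F_g(t)$ and $\nu_g$ vanishes near $0$. The function $k$ is integrable. Its Fourier transform is $\tau\mapsto K(\sigma+\mathrm i\tau)$, which has no zeros because $\alpha\notin\mathcal E$. By (3),

$$(k*v)(u)=e^{-\sigma u}F_g(e^u)\to c^\sigma\int k\qquad(u\to\infty).$$

Under these conditions, Wiener's Tauberian theorem [14, Theorem 9.7] gives $(k_1*v)(u)\to c^\sigma\int k_1$ for every integrable $k_1$. Thus, for each $\delta>0$, the averages of $v$ over $[u-\delta,u]$ and $[u,u+\delta]$ tend to $c^\sigma$. Since $e^{\sigma u}v(u)$ is non-decreasing, letting $\delta\to0$ gives $v(u)\to c^\sigma$. Hence $g_i\sim f_i$.

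*Part 2.* Let $\rho=\sigma+\mathrm i\tau\in\mathcal Z$. Then $\tau\ne0$, since $K(\sigma)>0$. Apply Lemma 11 to this single zero. For large $i$, the point $x_i=1/g_i$ satisfies $V(x_i)=i$, so

$$\frac{g_i}{f_i}=\frac{V(x_i)^\alpha}{cx_i}=\big(1+\epsilon_1\cos(\tau\log(cx_i))\big)^\alpha .$$

We have $x_i\to\infty$ and $x_{i+1}/x_i\to1$. So the lower and upper limits of the ratio are $(1-\epsilon_1)^\alpha$ and $(1+\epsilon_1)^\alpha$. ∎

### F. Lower bounds: Proof of Theorem 7

*Part 1.* For each large $j$, let $m_j=\lceil2^{2j/3}/j\rceil$. Replace the values $f_i$ with $2^j\le i\le2^j+m_j$ by their geometric mean. The result $g$ is again an envelope.

Within block $j$, $\log f_i$ varies by $O(m_j2^{-j})$. The function $u\mapsto r(e^u)$ has a Lipschitz derivative, because $Dh$ is bounded. Expand it about the block's mean value of $\log(tf_i)$. The linear terms cancel, so block $j$ contributes

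$$O(m_j^3\,2^{-2j})=O(j^{-3})$$

to $F_g(t)-F_f(t)$, uniformly in $t$. Each block's contribution tends to $0$ as $t\to\infty$, by part 1 of Lemma 1. Hence $F_g-F_f\to0$, and Lemma 2 turns $g$ into a twin by changing finitely many terms.

At $i=2^j$ we have $\log(f_i/g_i)\asymp m_j2^{-j}\asymp i^{-1/3}/\log i$, as required.

*Part 2.* The set $\mathcal Z$ is closed under conjugation. Choose finitely or infinitely many distinct zeros $\rho_j$ in the upper half-plane whose real parts are bounded away from $0$ and have supremum $\beta(\alpha)$. Let $g$ be the twin given by Lemma 11.

Suppose $g_i/f_i=1+O(i^{-\eta})$ with $1-\alpha\beta(\alpha)<\eta\le1$. Put $\gamma=\sigma(1-\eta)<\beta(\alpha)$. By (16), $\sum_j\epsilon_j\Re\,y^{\rho_j}=O(y^\gamma)$ for $y\ge1$. The integral of this sum against $y^{-z-1}$ over $[1,\infty)$ is therefore analytic for $\Re z>\gamma$. For $\Re z>\sigma$ it equals

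$$\frac12\sum_j\epsilon_j\Big(\frac1{z-\rho_j}+\frac1{z-\bar\rho_j}\Big).$$

The $\rho_j$ have no finite accumulation point, so this function is meromorphic with a pole at each $\rho_j$. Some $\rho_j$ has real part above $\gamma$, a contradiction.

For $\alpha\in(1,2)$, Theorem 6 lets us choose $\Re\rho_j<\sigma$ with $\Re\rho_j\to\sigma$. Then $V(x)\sim(cx)^\sigma$ by dominated convergence, so $g_i/f_i\to1$. ∎

### G. Upper bound: Proof of Theorem 8 and Corollary 9

*Proof of Theorem 8.* Here $\sigma<1-\Theta\le\frac12$. By (5) and Lemma 2, both redundancies are within $O(\log n)$ of their single-letter formulas. Using (17) for $f$, and the fact that $F_g$ is Lipschitz, we find that

$$E(t)\stackrel{\rm def}{=}F_g(t)-K(\sigma)(ct)^\sigma\,\mathbf 1\{t\ge1\}$$

is $O(t^\epsilon)$ for $t\ge1$ and every $\epsilon>0$. It is $O(t)$ for $t<1$.

Hence $\hat E(z)=\int_0^\infty E(t)t^{-z-1}dt$ is analytic in $0<\Re z<1$ and bounded in closed substrips. By Plancherel's theorem, it is square integrable on each vertical line there.

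Since $\nu_g(x)=O(x^\sigma)$, the transform $M(z)=\int_0^\infty\nu_g(x)x^{-z-1}dx$ is analytic for $\Re z>\sigma$. By (3),

$$K(z)M(z)=\frac{K(\sigma)c^\sigma}{z-\sigma}+\hat E(z).\tag{18}$$

This continues $M$ meromorphically to $\Re z>0$. It has a simple pole at $\sigma$ with residue $c^\sigma$. Its other poles are zeros of $K$ with real part at most $\sigma$, and by Theorem 6 there are finitely many. The sum of the residues of $M(z)x^z$ therefore has the form

$$\Pi(x)=(cx)^\sigma+\sum_\rho C_\rho(\log x)\,x^\rho .$$

Let $w$ be a smooth probability density supported in $[-1,1]$, and let $\hat w(z)=\int w(u)e^{zu}du$. For $T\ge1$ and $\sigma<s<1-\Theta$, Mellin inversion gives

$$\nu^T(x)\stackrel{\rm def}{=}\int\nu_g(xe^{u/T})w(u)\,du=\frac1{2\pi\mathrm i}\int_{\Re z=s}M(z)\,\hat w(z/T)\,x^z\,dz .$$

Take $\epsilon\in(0,\sigma)$ smaller than the real part of every point of $\mathcal Z$, and move the contour to $\Re z=\epsilon$. This is justified because $M$ grows polynomially, by (6) and (18), while $\hat w$ decays faster than any power in vertical strips.

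On the line $z=\epsilon+\mathrm i\tau$, the product $KM$ is square integrable, and

$$1/K(z)=O\big((1+|\tau|)^{3/2+2\epsilon}\big),\qquad\hat w(z/T)=O\big((1+|\tau|/T)^{-4}\big).$$

By the Cauchy–Schwarz inequality, the integral over this line is $O(x^\epsilon T^{2+2\epsilon})$. On small fixed circles about the poles, $\hat w(z/T)=1+O(1/T)$. So the residues contribute $\Pi(x)+O(x^{\sigma+\epsilon}/T)$.

Monotonicity of $\nu_g$ gives $\nu^T(xe^{-1/T})\le\nu_g(x)\le\nu^T(xe^{1/T})$. Also $\Pi(xe^{\pm1/T})=\Pi(x)+O(x^{\sigma+\epsilon}/T)$. Therefore

$$\nu_g(x)=\Pi(x)+O\big(x^{\sigma+\epsilon}/T+x^\epsilon T^{2+2\epsilon}\big).$$

Taking $T=x^{\sigma/3}$ and $\epsilon$ arbitrarily small proves the theorem. ∎

*Proof of Corollary 9.* Theorem 7 gives $\eta^*\le\min\{\frac13,1-\alpha\beta(\alpha)\}$ for every $\alpha>1$. For $\alpha<2$ this bound is $0$, by Theorem 6. For $\alpha>\alpha^*$, Theorem 8 shows that every twin satisfies

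$$\nu_g(x)=(cx)^\sigma+O\big(x^{\max\{\beta(\alpha),\,2\sigma/3\}+\epsilon}\big),$$

and (16) gives the matching lower bound on $\eta^*$.

Finally, each strip $0<\Re z\le s$ with $s<1-\Theta$ contains finitely many zeros. Hence $\mathcal E\cap[1/s,\infty)$ is finite, $\beta(\alpha)<1/\alpha$ for every non-exceptional $\alpha\ge1/s$, and $\beta(\alpha)=0$ for all large $\alpha$. These give the remaining claims. ∎
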